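# A Single Price Suffices for Periodic Planning under Recovering Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker pulls at most $K$ of $N$ arms per period, and the mean reward of an arm is a non-decreasing function of its idle time. Simchi-Levi, Zheng and Zhu (2021) proved that a purely periodic policy earns a $1-O(1/\sqrt K)$ fraction of a fluid upper bound. We give a short, self-contained proof of this theorem. We charge one price per pull and let every arm choose its most profitable period from a fixed menu. The same price bounds the benchmark and evaluates the policy, so the fluid problem is never characterized, solved or rounded. The resulting ratio, $\max\{1/2,\,1-1/\sqrt K\}$, exceeds that of the original theorem for every $K$ and includes the constant $1/2$, which had needed a separate argument. Applied to upper confidence bounds, the construction has $\widetilde O(N\sqrt T)$ regret against the offline guarantee.

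**Key words:** offline planning, recovering rewards, periodic policies, Lagrangian relaxation

## 1. Introduction

A product that was promoted yesterday tends to sell less well today, and it regains its appeal after a rest. A seller with $K$ promotion slots per day must therefore decide how often to show each product. The easiest plans to operate give every product its own fixed period. They are not easy to design, because products with coprime periods eventually fall on the same day.

Simchi-Levi, Zheng and Zhu (2021), henceforth SZZ, showed that such plans lose little. Their main result (Theorem 1; all numbering follows the arXiv version) gives a purely periodic policy with long-run approximation ratio
$$
\gamma_K=\max_{a\in\mathbb Z_+}\frac a{a+1}\cdot\frac K{K+a}.
$$
Their proof computes each arm's optimal reward at every pulling frequency, using concave envelopes. It then finds an optimal frequency vector with at most one exceptional coordinate, repairs that coordinate, and rounds the periods. Finally, it schedules the arms by recursive splitting and discards part of the schedule. A second algorithm, which compares nine candidate policies, obtains the ratio $1/2$ (their Proposition 1).

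Most of these steps serve to describe and round an optimal fractional solution. The theorem only needs an upper bound on its value. Our contributions are the following.

1. **A Short Proof of the Planning Theorem.** We use three elementary lemmas. Any price gives an upper bound (Lemma 1). At some price the periods chosen by the arms fit a frequency budget, and nearly exhaust it unless the price is zero (Lemma 2). Periods that fit the budget can be scheduled greedily (Lemma 3). One chain of inequalities then gives the theorem.

2. **One Argument for All $K$.** The proof yields the ratio $\rho_K=\max\{1/2,\,1-1/\sqrt K\}>\gamma_K$, with the same assumptions, benchmark, policy class and additive loss as SZZ. It covers both of their offline guarantees and halves the asymptotic gap.

3. **Learning with the Same Routine.** The construction makes sense for non-monotone inputs. It can therefore be run directly on confidence bounds, without a knapsack approximation scheme. This application is separate from the proof of the planning theorem.

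### 1.1. Related Literature

**Bandits with Recovering Rewards:** Kleinberg and Immorlica (2018) studied concave recovery with $K=1$, and SZZ removed both restrictions. The closest later work is Papadigenopoulos et al. (2022), extended to a richer model by Foussoul et al. (2023). It replaces the concave relaxation by a linear program and attains the ratio $1-K^K/(e^KK!)$, which is larger than $\rho_K$. Its proof uses the structure of extreme points, the correlation gap bound of Yan (2011), and a separate treatment of one irregular arm. The policy is randomized and skips pulls when arms collide. It is thus not purely periodic, and the result does not imply the theorem of SZZ.

**Lagrangian Methods:** Pricing a shared resource is classical (Everett 1963), and Whittle (1988) applied it to restless bandits. Guha et al. (2010) derive constant-factor guarantees from one global multiplier, and the affine bound in our Lemma 1 has the form of their dual constraints. Resolving ties one arm at a time, as in Lemma 2, is familiar from the multiple-choice knapsack problem (Sinha and Zoltners 1979).

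**Periodic Scheduling:** Our menu is that of SZZ with one element removed. Related roundings appear in Bar-Noy et al. (2002), Sgall et al. (2009) and Gąsieniec et al. (2022). Greedy scheduling of periods that divide one another goes back at least to Holte et al. (1989). None of these tools is new. The simplification comes from restricting the periods first and pricing them afterwards.

## 2. Model and Assumptions

There are $N$ arms. In each period $t=1,2,\dots$, at most $K\le N$ of them may be pulled. Pulling arm $i$ exactly $\tau$ periods after its previous pull gives a reward whose mean, conditional on the past, is $R_i(\tau)$. We call $\tau$ the *idle time*. Every arm counts as pulled at time $0$, and $R_i(0)=0$.

**Assumption 1 (Monotonicity).** Each $R_i$ is non-decreasing.

**Assumption 2 (Boundedness).** All rewards lie in $[0,R_{\max}]$.

As in SZZ, a further assumption is used only for the offline running time.

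**Assumption 2′ (Finite-time Recovery).** Each $R_i$ is constant on $\{\tau\ge d^{\max}\}$, for a given integer $d^{\max}\ge1$.

## 3. Offline Planning Problem

### 3.1. Problem Statement

Suppose that the functions $R_i$ are known. Let $\mathrm{OPT}$ be the largest expected reward attainable in $T$ periods. Let $T\cdot F_{i,T}(x)$ be the largest expected reward that arm $i$ alone can earn from at most $xT$ pulls in $T$ periods, and put $F_i(x)=\limsup_T F_{i,T}(x)$. The benchmark of SZZ is
$$
\mathrm{UB}=\sup\Big\{\sum_i F_i(x_i):\ x\in[0,1]^N,\ \sum_i x_i\le K\Big\}.\tag{1}
$$
We need nothing about $F_i$ beyond its definition.

### 3.2. Purely Periodic Policies

**Definition 1 ($K$-PPP).** A *purely periodic policy* gives each arm a period $d_i\in\mathbb Z_+\cup\{\infty\}$. If $d_i$ is finite, the arm is first pulled at some time in $\{1,\dots,d_i\}$ and every $d_i$ periods thereafter. If $d_i=\infty$, it is never pulled. The policy is a *$K$-PPP* if no period contains more than $K$ pulls.

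The *load* of a profile $\mathbf d=(d_1,\dots,d_N)$ is $L(\mathbf d)=\sum_i 1/d_i$. Throughout, a fraction with denominator $\infty$ equals $0$.

## 4. Bounds and Policy Construction from a Single Price

Let $a=\lfloor\sqrt K\rfloor$. We use the menu of periods
$$
\mathcal D=\{1,\dots,a-1\}\ \cup\ \{m2^\ell:\ a<m\le 2a,\ \ell\ge0\}\ \cup\ \{\infty\},
$$
where $m$ and $\ell$ are integers, and the load budget $B=K-a+1$. Let $\delta=1/\min\mathcal D$ be the largest frequency on the menu. Thus $\delta=1/2$ for $K\le3$ and $\delta=1$ for $K\ge4$. With $\rho_K=\max\{1/2,\,1-1/\sqrt K\}$, we have
$$
\frac a{a+1}\ge\rho_K\qquad\text{and}\qquad\frac{B-\delta}{K}\ge\rho_K.\tag{2}
$$
The first inequality holds because $a\ge1$ and $a+1>\sqrt K$. The second reads $1-1/(2K)\ge1/2$ when $K\le3$, and $1-a/K\ge1-1/\sqrt K$ when $K\ge4$.

### 4.1. Bounding the Objective: Why a Price?

Charge $\lambda\ge0$ for every pull. With period $d$, arm $i$ makes a *profit* of $(R_i(d)-\lambda)/d$ per unit time. Define
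$$
g_i(\lambda)=\max_{d\in\mathcal D}\frac{R_i(d)-\lambda}{d},\qquad G(\lambda)=\sum_i g_i(\lambda).
$$
The maximum exists and is non-negative, because the profit tends to $0$ as $d\to\infty$ and equals $0$ at $d=\infty$. A profile $\mathbf d\in\mathcal D^N$ is a *best response* to $\lambda$ if every $d_i$ attains $g_i(\lambda)$.

**Lemma 1.** *For every $\lambda\ge0$, both $\mathrm{UB}$ and $\mathrm{OPT}/T$ are at most $\lambda K+(1+1/a)\,G(\lambda)$.*

The factor $1+1/a$ pays for the gaps in the menu. This lemma is the only place where the proof uses monotonicity.

### 4.2. Constructing a $K$-PPP

#### Step 1: Pricing

**Lemma 2.** *There exist a price $\lambda\ge0$ and a best response $\mathbf d$ to it such that $L(\mathbf d)\le B$, and either $\lambda=0$ or $L(\mathbf d)\ge B-\delta$.*

#### Step 2: Scheduling

**Lemma 3.** *Every $\mathbf d\in\mathcal D^N$ with $L(\mathbf d)\le B$ is the period profile of a $K$-PPP.*

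The proofs of these two lemmas justify the following procedure.

> **Algorithm 1: Pricing and Scheduling**
>
> 1. Find the least $\lambda\ge0$ that has a best response $\mathbf d$ with $L(\mathbf d)\le B$.
> 2. If $\lambda>0$, take a best response $\mathbf d'$ to the same price with $L(\mathbf d')\ge B$. While $L(\mathbf d)<B-\delta$, copy the next coordinate of $\mathbf d'$ into $\mathbf d$.
> 3. Choose the first pulling times greedily, as in the proof of Lemma 3.

### 4.3. Main Results

The reward of a best response is its payment plus its profit. Applying Lemma 2, then (2), and then Lemma 1, we obtain
$$
\sum_i\frac{R_i(d_i)}{d_i}
=\lambda L(\mathbf d)+G(\lambda)
\ \ge\ \lambda(B-\delta)+G(\lambda)
\ \ge\ \rho_K\Big(\lambda K+\frac{a+1}{a}\,G(\lambda)\Big)
\ \ge\ \rho_K\,\mathrm{UB}.\tag{3}
$$
Accounting for the two ends of the horizon gives the theorem.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 defines a deterministic $K$-PPP, independent of $T$, whose expected reward for every $T\ge1$ is at least*
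$$
\rho_K\cdot\mathrm{UB}\cdot T-2NR_{\max},\qquad\text{where}\quad\rho_K=\max\Big\{\frac12,\ 1-\frac1{\sqrt K}\Big\}>\gamma_K .
$$
*The bound also holds with $\mathrm{OPT}$ in place of $\mathrm{UB}\cdot T$. Under Assumption 2′, the policy can be computed in time polynomial in $N$ and $d^{\max}$.*

We add two remarks. First, (3) explains why the ratio improves. The menu costs a fraction of the profit, and the reduced budget costs a fraction of the payment. These losses fall on different terms, so they do not multiply as they do in $\gamma_K$.

Second, SZZ word their theorem for the output of their own Algorithm 2, while we obtain the guarantee with a simpler algorithm. For readers interested in that particular output, Appendix B shows that the argument of Lemma 1 also certifies its ratio $\gamma_K$.

## 5. The Online Learning Problem

Now suppose that the $R_i$ are unknown, that $T\ge2$ and $R_{\max}$ are known, and that the reward of every pull is observed. Rescale so that $R_{\max}=1$. We follow SZZ in planning phase by phase with upper confidence bounds (Auer et al. 2002). These bounds need not be monotone in the idle time. This causes no difficulty, because Lemmas 2 and 3 hold for arbitrary functions with values in $[0,R_{\max}]$ and for any sub-menu containing $\infty$.

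> **Algorithm 2: Pricing with Confidence Bounds**
>
> Let $\phi=\lceil\sqrt T\rceil$, $\Lambda=\ln(KT)$ and $\mathcal D'=\{d\in\mathcal D:d\le\phi/3\}\cup\{\infty\}$. Repeat the following $\lfloor T/\phi\rfloor$ times.
>
> 1. For each arm $i$ and finite $d\in\mathcal D'$, let $n$ be the number of past pulls of $i$ with idle time $d$, and let $\bar R$ be their average reward. Set $U_i(d)=\min\{1,\ \bar R+\sqrt{2\Lambda/n}\}$, or $U_i(d)=1$ if $n=0$.
> 2. Run Algorithm 1 with the functions $U_i$ and the menu $\mathcal D'$. Follow the resulting $K$-PPP for $\phi$ periods.

**Theorem 2.** *Under Assumptions 1 and 2, the expected reward of Algorithm 2 is at least*
$$
\rho_K\cdot\mathrm{UB}\cdot T-O\big(N\sqrt T\log(KT)\big).
$$

This recovers the guarantees of Corollary 1 and Proposition 2 of SZZ with one algorithm.

## 6. Conclusion

The near-optimality of purely periodic policies follows from one price, one tie-breaking step and a count of free slots. We have not revisited the matching impossibility result of SZZ (their Theorem 2), by which every $K$-PPP can fall short of $\mathrm{UB}$ by a fraction $\Omega(1/\sqrt{K\ln K})$. Our argument does not close the factor $\sqrt{\ln K}$ between that bound and Theorem 1.

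# Proofs of Statements

## A. The Planning Theorem

**Proof of Lemma 1.** Every integer $\tau\ge1$ has a menu period $d$ with
$$
\tau\le d\le(1+1/a)\,\tau.\tag{4}
$$
If $\tau<a$, take $d=\tau$. Otherwise choose $\ell\ge0$ with $a2^\ell\le\tau<2a2^\ell$, and let $d$ be the first multiple of $2^\ell$ strictly above $\tau$. Then $d\in\mathcal D$ and $d-\tau\le2^\ell\le\tau/a$.

Put $h_i=(1+1/a)g_i(\lambda)\ge0$. By monotonicity, the definition of $g_i$, and (4),
$$
R_i(\tau)\le R_i(d)\le\lambda+g_i(\lambda)\,d\le\lambda+h_i\tau .
$$
The idle times of the pulls of one arm add up to at most $T$. Hence $J$ pulls of arm $i$ earn at most $\lambda J+h_iT$, and so
$$
F_i(x)\le\lambda x+h_i.\tag{5}
$$
Summing (5) over the arms bounds $\mathrm{UB}$. A feasible schedule makes at most $KT$ pulls, so the same summation bounds $\mathrm{OPT}/T$. $\square$

**Proof of Lemma 2.** Identify each period $d$ with its frequency $1/d$. The menu then becomes a compact set in which every point other than $0$ is isolated. Since $R_i$ is bounded, the profit is jointly continuous in the price and the frequency. A limit of best responses is therefore a best response to the limiting price.

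It follows that the pairs $(\lambda,\mathbf d)$ with $\lambda\in[0,R_{\max}]$, $\mathbf d$ a best response to $\lambda$, and $L(\mathbf d)\le B$ form a compact set. This set contains $(R_{\max},(\infty,\dots,\infty))$. Choose a pair in it with the least $\lambda$. If $\lambda=0$, we are done.

If $\lambda>0$, all best responses to lower prices have load above $B$. Let the price increase to $\lambda$ and pass to a convergent subsequence. This gives a best response $\mathbf d'$ to $\lambda$ with $L(\mathbf d')\ge B$.

Change $\mathbf d$ into $\mathbf d'$ one coordinate at a time. Every profile along the way is a best response to $\lambda$. The load starts at or below $B$, ends at or above $B$, and moves by at most $\delta$ per step. So the first profile with load at least $B-\delta$ has load at most $B$. $\square$

**Proof of Lemma 3.** Sort the arms with finite periods into $a$ classes according to the odd part of the period, which lies in $\{1,3,\dots,2a-1\}$. Give a class of load $L_c$ its own $\lceil L_c\rceil$ *tracks*, each offering one slot per period. The number of tracks is
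$$
\sum_c\lceil L_c\rceil<L(\mathbf d)+a\le K+1,
$$
and hence at most $K$.

Within a class, place the arms in non-decreasing order of period. When we reach an arm of period $d$, all earlier periods in its class divide $d$, so the occupied slots repeat with period $d$. At times $1,\dots,d$ the class has $d\lceil L_c\rceil$ slots. The earlier arms have load less than $L_c$, so they occupy fewer than $dL_c$ of these. Give the arm a free slot and all its later translates by multiples of $d$, which are also free. $\square$

**Proof of Theorem 1.** By Lemmas 2 and 3, Algorithm 1 yields a $K$-PPP. In $T$ periods, an arm with finite period $d_i$ is pulled at least $\lfloor T/d_i\rfloor$ times. Every pull after the first has idle time $d_i$, so the arm earns at least $(T/d_i-2)R_i(d_i)$. Summing over the arms and using (3) proves the reward bound. By Lemma 1, (3) also holds with $\mathrm{OPT}/T$ in place of $\mathrm{UB}$.

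*Comparison with $\gamma_K$.* Let $u=1/\sqrt K$. For every $b>0$ we have $(1+1/b)(1+b/K)\ge(1+u)^2$, so $\gamma_K\le(1+u)^{-2}$. If $u\ge1/2$, this is at most $4/9<1/2$. If $u<1/2$, it is less than $1-u$, because $(1-u)(1+u)^2=1+u(1-u-u^2)>1$.

*Running time.* By (4), the menu contains some $p\in[d^{\max},2d^{\max}]$. The profit of a finite period $d>p$ is $p/d$ times that of $p$, so it cannot exceed the profits of both $p$ and $\infty$. Deleting these periods leaves every $g_i$ unchanged and makes the menu finite.

Each profit is linear in $\lambda$. The price in Line 1 is therefore $0$ or a crossing point of two profit lines of one arm, since at any other price the best response is unique and persists when the price is slightly lowered. Test these polynomially many candidates, breaking ties toward long periods. Breaking ties toward short periods gives $\mathbf d'$. Line 3 inspects at most $2Kd^{\max}$ slots per arm. $\square$

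## B. The Original Algorithm

This appendix is not used elsewhere. Here $a$ is the integer attaining $\gamma_K$, and $\mathcal D$ is the menu for that $a$. The proof of (4) applies to every $a\ge1$.

Any output of Algorithm 2 of SZZ arises as follows. From a maximizer $x^*$ of (1), it selects periods $e_i\le1/x_i^*$ with $\sum_i1/e_i<K+1$. Here $e_i=\infty$ if $x_i^*=0$, and otherwise $R_i$ meets its concave envelope at $e_i$. It rounds each $e_i$ up to the nearest $d_i\in\mathcal D\cup\{a\}$, distributes each class over at most $\lceil L_c\rceil$ tracks, and keeps the $K$ most valuable tracks.

For finite $e_i$, let $\tau\mapsto\lambda_i+h_i\tau$ be a supporting line of the envelope at $e_i$. It dominates $R_i\ge0$ on $\{0,1,2,\dots\}$, so $\lambda_i,h_i\ge0$. The summation that gave (5), followed by monotonicity and (4), shows that
$$
F_i(x_i^*)\le\frac{\lambda_i}{e_i}+h_i=\frac{R_i(e_i)}{e_i}\le\frac{a+1}{a}\cdot\frac{R_i(d_i)}{d_i}.
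$$
The other arms have $F_i(0)=0$. The number of tracks is less than $K+1+a$, so the best $K$ carry at least a fraction $K/(K+a)$ of the total reward rate. They earn at least $\gamma_K\mathrm{UB}$ per unit time. Counting pulls as in Theorem 1 gives at least $\gamma_K\cdot\mathrm{UB}\cdot T-2NR_{\max}$ in $T$ periods. $\square$

## C. The Learning Theorem

**Proof of Theorem 2.** We use the martingale form of the inequality of Hoeffding (1963). If $X_1,\dots,X_n\in[0,1]$ each have conditional mean $\mu$ given their predecessors, then their average differs from $\mu$ by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

Apply this to the successive samples of each pair $(i,d)$, padded with the constant $R_i(d)$ after the last sample. A union bound over $i$, $d$ and $n$ shows that, except with probability $2NT^2(KT)^{-4}$, every estimate satisfies
$$
0\le U_i(d)-R_i(d)\le\min\big\{1,\ 2\sqrt{2\Lambda/n}\big\}.\tag{6}
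$$
Lemma 1 with $\lambda=1$ gives $\mathrm{UB}\le K$, so the exceptional event adds at most $2N$ to the expected regret. The expected reward equals the expected sum of the means of the pulls made. It therefore suffices to bound that sum under (6).

Consider a phase with price $\lambda$ and profile $\mathbf d$. Let $\widehat G$ be the total profit of $\mathbf d$ computed from the $U_i$. We have $U_i\ge R_i$ on $\mathcal D'$, and a period outside $\mathcal D'$ has true profit below $3/\phi$. Hence $\widehat G\ge G(\lambda)-3N/\phi$. As in (3),
$$
\sum_i\frac{U_i(d_i)}{d_i}=\lambda L(\mathbf d)+\widehat G\ \ge\ \rho_K\mathrm{UB}-\frac{3N}{\phi}.
$$
An arm with finite period $d$ has at least $\phi/d-2\ge\phi/(3d)$ pulls with idle time $d$ during the phase. The means of the pulls in the phase thus add up to at least
$$
\rho_K\mathrm{UB}\cdot\phi-5N-\sum_i\frac{\phi}{d_i}\big(U_i(d_i)-R_i(d_i)\big).\tag{7}
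$$

Fix an arm, and let $m_d$ be the number of phases in which it uses the finite period $d$. In the first of these phases, its term in the last sum of (7) is at most $\phi/d$. After $m\ge1$ of them we have $n\ge m\phi/(3d)$, so by (6) its term is at most $2\sqrt{6\Lambda\phi/(md)}$.

Put $H=\sum_{d=1}^{\phi}1/d=O(\Lambda)$. Since $\phi\sum_d m_d\le T$, the Cauchy–Schwarz inequality bounds the arm's total over all phases by
$$
\sum_{d=1}^{\phi}\Big(\frac\phi d+4\sqrt{\frac{6\Lambda\phi\,m_d}{d}}\Big)\le\phi H+4\sqrt{6\Lambda HT}=O(\Lambda\sqrt T).
$$
Sum this over the $N$ arms. The terms $5N$ in (7) contribute at most $5N\sqrt T$, and the fewer than $\phi$ unused periods cost at most $K\phi\le N\phi$. The total regret is $O(N\Lambda\sqrt T)$. $\square$
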